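\documentclass[oneside,reqno]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hl}{\hat\lambda}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\Tr}{Tr}

\title[The DSFF for i.i.d. matrices up to time $N^{1/2-\varepsilon}$]{The dissipative spectral form factor for i.i.d. matrices: the dip and the ramp up to time $N^{1/2-\varepsilon}$}
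\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compute the Dissipative Spectral Form Factor (DSFF) of an $N\times N$ matrix with centered i.i.d. entries at all complex times $N^{\varepsilon}\le|\tau|\le N^{1/2-\varepsilon}$, with a polynomially small relative error. The entries are real, or complex with $\E X_{ab}^2=0$. They have moments of all orders and may be discrete. Under these assumptions Cipolloni and Grometto reached $|\tau|\ll N^{2/7}$, which is before the dip at $N^{2/5}$. In our range their conjecture for the ramp holds in the complex case. In the real case it needs an additional term, which doubles the ramp on the imaginary time axis. We also find the limiting distribution of the DSFF on this part of the ramp. The plateau is not treated.
\end{abstract}

\maketitle

\section{Introduction}

The generators of open quantum systems are non-Hermitian, and in the chaotic case their spectra are expected to have random matrix statistics \cite{GHS}. Li, Prosen and Chan \cite{LPC} proposed to test this on all scales with the \emph{Dissipative Spectral Form Factor}. For an $N\times N$ matrix $X$ with eigenvalues $\sigma_j$ and a complex time $\tau=t+is$, it is
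\[
\mathbf{DSFF}(\tau):=\frac{|S(\tau)|^2}{N^2},\qquad S(\tau):=\sum_{j=1}^Ne^{it\Re\sigma_j+is\Im\sigma_j}.
\]
If $X$ is random with entries in $\mathbf F\in\{\mathbf R,\mathbf C\}$, we write $K_{\mathbf F}(\tau):=\E\,\mathbf{DSFF}(\tau)$. For the complex Ginibre ensemble the computation in \cite{LPC} gives
\[
K_{\mathbf C}(\tau)\approx4\frac{J_1(|\tau|)^2}{|\tau|^2}+\frac1N\Big(1-e^{-|\tau|^2/4N}\Big),
\]
where $J_1$ is the Bessel function. The first term, the \emph{slope}, dominates until the \emph{dip} at $|\tau|\sim N^{2/5}$. The quadratic \emph{ramp} $|\tau|^2/4N^2$ follows, and it turns into a \emph{plateau} at the Heisenberg time $\sqrt N$. Akemann, Byun and Oh \cite{ABO} recently analyzed these regimes for the complex elliptic Ginibre ensemble.

For general i.i.d. entries no exact formulas are available. Cipolloni and Grometto \cite{CG} deduced the asymptotics of $K_{\mathbf F}$ for $|\tau|\ll N^{2/7}$ from the central limit theorems of \cite{CES1,CES2}. They conjectured that for $1\ll|\tau|\ll\sqrt N$
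\begin{equation}\label{eq:conj}
K_{\mathbf F}(\tau)\approx4\frac{J_1(|\tau|)^2}{|\tau|^2}+\frac{|\tau|^2}{4N^2}+\iota\,\frac{(t^2-s^2)J_1(2s)}{4sN^2}.
\end{equation}
Here and below $\iota=1$ in the real case and $\iota=0$ in the complex case.

Finer linear statistics have been studied in the bulk. The mesoscopic central limit theorem is in \cite{CES3}. Cipolloni, Erd\H os and Kolupaiev proved hyperuniformity \cite{CEK1}, and then the perimeter law for the number variance of bulk domains, for complex entries with a density \cite{CEK2}. The last work is the closest to ours in precision. These theorems do not cover $S(\tau)$, whose test function oscillates on the whole spectrum, including the edge and the real axis.

We determine $K_{\mathbf F}(\tau)$, and the fluctuations of $S(\tau)$, for $N^\varepsilon\le|\tau|\le N^{1/2-\varepsilon}$ under the assumptions of \cite{CG}. No density, Gaussian component or moment matching is needed, so random sign matrices are included. In this range \eqref{eq:conj} is correct for complex matrices, while for real matrices it misses a term of the size of the ramp.

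The difficulty is that Girko's formula multiplies every error in $\log|\det(X-z)|$ by $|\tau|^2$. The integral of the log-determinant must therefore be known to precision almost $N^{-1/2}$, including the contribution of the smallest singular values. We show that, to this precision, it is the Gaussian divergence of an explicit vector field which is quadratic in the resolvent. One cumulant expansion then gives all moments. We use neither Dyson Brownian motion nor a comparison with the Ginibre ensemble, except through the local laws of Cipolloni, Erd\H os and Xu \cite{CEX}, which are our main input.

Several ideas come from earlier work. Loop equations on the microscopic scale are used to prove universality in \cite{BH}. The combination of two loop equations used here is a form of the linear differential equation for the Laguerre density, cf.\ \cite{HT}. Moment bounds by cumulant expansion follow \cite{HK,LS}. The gain from off-diagonal blocks in Lemma~\ref{lem:T} was found in the bulk in \cite{CEHS}. Its use for integrating by parts in Girko's formula, and a lower cutoff near $N^{-5/4}$, also appear in \cite{CEK2}.

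\subsection{Notation and Conventions}
We write $f\lesssim g$ if $f\le Cg$, and $f\sim g$ if $f\lesssim g\lesssim f$. An event has \emph{very high probability} if it fails with probability $O(N^{-D})$ for every $D$. We write $f\prec g$ or $f=O_\prec(g)$ if, for every $c>0$, $|f|\le N^cg$ with very high probability, uniformly in all parameters. The Schatten norms are $\|\cdot\|_k$, and $\mathbf D$ is the unit disk. Integrals without a differential are with respect to $d^2z=dx\,dy$, where $z=x+iy$. The functions $\sin t/t$ and $J_1(2s)/s$ equal $1$ at the origin.

\section{Main Results}

\begin{assumption}\label{ass}
The entries of $X$ are independent copies of $N^{-1/2}\chi$, where $\chi$ is a fixed real or complex random variable with $\E\chi=0$, $\E|\chi|^2=1$ and finite moments of all orders. In the complex case $\E\chi^2=0$.
\end{assumption}

Set
\[
\mathfrak e(\tau):=2N\frac{J_1(|\tau|)}{|\tau|}+\iota\,\frac{|s|\sin t}{2t},\qquad
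\mathfrak v_\alpha(\tau):=\frac12+\frac\iota2\Big(\frac{J_1(2s)}s+\cos(2\alpha)\frac{J_1(2t)}t\Big).
\]

\begin{theorem}\label{thm}
Let $X$ satisfy Assumption~\ref{ass} and fix $\varepsilon>0$. There is $c>0$ such that, uniformly in $N^\varepsilon\le|\tau|\le N^{1/2-\varepsilon}$,
\begin{equation}\label{eq:main}
K_{\mathbf F}(\tau)=\frac1{N^2}\Big[\mathfrak e(\tau)^2+\frac{|\tau|^2}4\Big(1+\iota\frac{J_1(2s)}s\Big)\Big]\big(1+O(N^{-c})\big).
\end{equation}
Moreover, for each fixed $k\in\mathbf N$ and uniformly in $\alpha\in\mathbf R$, the variable $Z_\alpha:=\frac2{|\tau|}\Re[e^{i\alpha}(S(\tau)-\mathfrak e(\tau))]$ satisfies
\begin{equation}\label{eq:mom}
\E Z_\alpha^k=O(N^{-c})\quad(k\text{ odd}),\qquad \E Z_\alpha^k=(k-1)!!\,\mathfrak v_\alpha^{k/2}+O(N^{-c})\quad(k\text{ even}).
\end{equation}
\end{theorem}

The error in \eqref{eq:main} is relative also at the dip and at the zeros of $J_1$. The shorter times $|\tau|\le N^\varepsilon$ are covered by \cite[Theorem 1]{CG}. After the dip the result simplifies.

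\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, for $N^{2/5+\varepsilon}\le|\tau|\le N^{1/2-\varepsilon}$,
\begin{equation}\label{eq:ramp}
K_{\mathbf F}(\tau)=\frac{|\tau|^2}{4N^2}\Big[1+\iota\Big(\frac{J_1(2s)}s+\frac{\sin^2t}{t^2}\Big)+O(N^{-c})\Big].
\end{equation}
In this range $4N^2|\tau|^{-2}\mathbf{DSFF}(\tau)$ converges in distribution to an exponential variable of mean $1$ in the complex case, and also in the real case if $|t|,|s|\to\infty$. In the real case the limit is exponential of mean $2$ if $s=0$, and it is $(1+\mathcal G)^2$, with $\mathcal G$ a standard real Gaussian, if $t=0$.
\end{corollary}

The term $\sin^2t/t^2$ is absent from \eqref{eq:conj}, so for real matrices and $t=0$ the conjectured ramp is too small by a factor $2$. This term comes from the correction to the mean density along the real axis. That correction appears as an integral in \cite[Theorem 1]{CG} and was dropped in passing to \eqref{eq:conj}.

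We stress that $\varepsilon$ is fixed. Our errors in $S(\tau)$ are at best $|\tau|^2N^{-1/2}$, so we obtain no asymptotics for $|\tau|\ge N^{1/2-o(1)}$.

\section{Asymptotics of the DSFF: Proof of Theorem~\ref{thm}}

We first reduce the theorem to three propositions. Their proofs occupy the rest of the section, and the computation of the mean in the real case is left to Section~\ref{sec:real}.

\subsection{Hermitization}
Throughout, $|z|\le1+c_0$ for a small constant $c_0$, and $0<\eta\le1$. Put $\kappa=1-|z|^2$, $\kappa_-=\max(-\kappa,0)$, $u=\eta^2$ and $Y=X-z$. A dot denotes $u\partial_u$. Let $R=(YY^*+u)^{-1}$, $\tilde R=(Y^*Y+u)^{-1}$ and
\[
G=G_z(i\eta)=\begin{pmatrix}-i\eta&Y\\Y^*&-i\eta\end{pmatrix}^{-1}=\begin{pmatrix}i\eta R&RY\\Y^*R&i\eta\tilde R\end{pmatrix},\qquad |G|=\begin{pmatrix}R^{1/2}&0\\0&\tilde R^{1/2}\end{pmatrix}.
\]
Blocks are denoted by superscripts, as in $G^{21}=Y^*R$. For real $X$ we have $G_z^T=G_{\bar z}$. Write $Y=\sum\lambda_i\bu_i\bv_i^*$ with $\lambda_1\le\lambda_2\le\dots$, and put $\hl_i=(\lambda_i^2+u)^{1/2}$ and $w_i=u/\hl_i^2$, so that $\dot w_i=w_i(1-w_i)$. Define
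\[
L=\log\det(YY^*+u),\qquad q=\dot L=\sum w_i,\qquad \bb=\sum w_i^2(1-w_i),\qquad h=\Tr Y^*R.
\]

Let $v>0$ solve $v=\omega/(\omega^2+|z|^2)$, where $\omega=\eta+v$. Set
\begin{gather*}
\gamma=\eta/\omega,\qquad\mu=\eta v,\qquad p=(1-\gamma)z,\qquad M=\begin{pmatrix}iv&-p\\-\bar p&iv\end{pmatrix},\\
A=N(2\mu+u+\gamma^2|z|^2),\qquad\cL=-N\big(\log(1-\gamma)+v^2\big),\qquad q_c=q-N\mu,\qquad h_c=h+N\bar p.
\end{gather*}
The equation for $v$ gives $\mu=\gamma(\kappa+\gamma|z|^2)$, $u=\mu\gamma/(1-\gamma)$ and $v^2=1-\gamma-|p|^2$. Differentiating at fixed $z$,
\begin{equation}\label{eq:det1}
\varpi:=\frac{d\mu}{d\gamma}=\sqrt{\kappa^2+4\mu|z|^2},\qquad\frac{N\,du}A=\frac{d\gamma}{1-\gamma},\qquad\dot\cL=N\mu .
\end{equation}
It follows that $1-\gamma\sim1$, $\varpi\sim|\kappa|+\sqrt\mu$, and
\begin{equation}\label{eq:det2}
\gamma=\frac{2\mu}{\kappa+\varpi}\sim\begin{cases}\mu/\varpi,&\kappa\ge0,\\ \varpi,&\kappa\le0,\end{cases}\qquad\eta\omega\sim\gamma\omega^2\sim\dot\mu\sim\mu,\qquad A\sim N\gamma\varpi\ge N\mu .
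\end{equation}
The functions $\omega,\gamma,\mu$ increase with $\eta$, and we often specify $\eta$ by the value of $\mu$. At $u=0$ we have $\cL=-N\kappa$ in $\mathbf D$ and $\cL=N\log|z|^2$ outside, so $\Delta\cL=4N\mathbf 1_{\mathbf D}$. A subscript $j$ on these quantities means evaluation at $(z_j,\eta_j)$, and $Q_0:=|z_1-z_2|^2+\mu_1+\mu_2$.

\begin{fact}\label{fact}
Under Assumption~\ref{ass} the following hold.
\begin{enumerate}
\item[(i)] \cite[Theorem 3.1]{CEX} The entries of $G-M$ are $O_\prec(\sqrt{v/(N\eta)}+1/(N\eta))$. For the analytic extensions in the spectral parameter, $\Tr(G-M)(\zeta)\prec1/|\Im\zeta|$ if $|\Re\zeta|\le c_0$.
\item[(ii)] \cite[Section 3.1, Corollary 3.2]{CEX} If $\kappa\le-N^{-1/2+c}$ for a fixed $c>0$, then $M(\zeta)$ is analytic in a disk around $0$ of radius $\sim|\kappa|^{3/2}$, and $\lambda_1\gtrsim|\kappa|^{3/2}$ with very high probability.
\item[(iii)] \cite[Lemma 3.3, Theorems 3.4 and 3.5]{CEX} If $\mu_1,\mu_2\ge N^{-1+c}$ and $E,E'$ are deterministic with bounded norm, then
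\[
\frac1N\Tr\Im G_1\Im G_2\prec\frac{\omega_1\omega_2}{Q_0},\qquad\frac1N\Tr(G_1EG_2-M_{12})E'\prec\frac1{\sqrt{N\min_j\mu_j}\;Q_0}.
\]
Here $M_{12}=M_1(E+\mathcal S[M_{12}])M_2$ and $\mathcal S[H]=N^{-1}\operatorname{diag}(\Tr H^{22},\Tr H^{11})$. (The control parameters in \cite{CEX} are $\gtrsim Q_0$.)
\item[(iv)] With very high probability $\|X\|\le3$, and $\max_j|\sigma_j|\le1+N^{-1/2+c}$ for any fixed $c>0$ \cite[Theorem 2.1, Remark 2.2]{AEK}. For each $D$ there is $D'$ with $\sup_z\mathbf P(\lambda_1\le N^{-D'})\lesssim N^{-D}$ \cite[Theorem 2.1]{TV}.
\end{enumerate}
\end{fact}

By a grid argument, bounds on resolvents hold simultaneously in all $z$ and $\eta\ge N^{-2}$. Part (i) and Cauchy's formula give $q_c,\dot q_c\prec1$. If $\|X\|\le3$, then
\begin{equation}\label{eq:dyadic}
|G|\sim\sum_{k\ge0:\ 2^k\eta\le1}\Im G(i2^k\eta)
\end{equation}
as positive matrices. Hence, for $\mu\gtrsim1/N$,
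\begin{equation}\label{eq:apriori}
|G|_{aa}\prec1,\qquad q\prec N\mu,\qquad\|G\|_2^2=2q/u\prec N\omega/\eta .
\end{equation}

\subsection{Reduction to three ranges of scales}
Let $\delta=\varepsilon/C_1$, $\delta_1=\delta/C_1$ and $\xi=\delta_1/C_1$, with $C_1$ a large absolute constant. Constants $C$ in exponents do not depend on $C_1$. Put
\[
\ell=N^\xi/|\tau|,\qquad\mu_\lo=N^{-1+2\delta},\qquad\mu_\hi=\ell^2 .
\]
Let $f(z)=\cos(tx+sy+\alpha)$. Let $\tilde f$ be $f$ times a cutoff which is $1$ for $|z|\le1+\ell$, is $0$ for $|z|\ge1+2\ell$, and has $k$-th derivatives $O(\ell^{-k})$. Then $\phi:=-|\tau|^{-2}\Delta\tilde f$ is bounded and equals $f$ on $\mathbf D$. We work with the corrected potential
\[
P:=L-\cL+\frac{2q_c^2}A-\frac{4\bb}{A^2},
\]
and write $P_\lo(z),P_\hi(z)$ for its values at $\mu=\mu_\lo,\mu_\hi$.

\begin{proposition}\label{p:large}
$\int\phi P_\hi\prec N^{-1}$.
\end{proposition}

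\begin{proposition}\label{p:small}
$\int\phi\,\big[(L-\cL)|_{u=0}-\frac12\mathbf 1_{\mathbf D}-P_\lo\big]\prec N^{-1/2+C\delta}$.
\end{proposition}

\begin{proposition}\label{p:mid}
There is a real random variable $Z\prec1$ with the moments \eqref{eq:mom} such that
\[
-\frac{|\tau|}{2\pi}\int\phi\,(P_\lo-P_\hi)=\iota\cos\alpha\,\frac{|s|\sin t}{|\tau|\,t}+Z+O_\prec(N^{-c}).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Fact~\ref{fact}(iv) and Girko's formula, with very high probability
\[
\Re[e^{i\alpha}S]=\frac1{4\pi}\int\Delta\tilde f\,L|_{u=0}=\frac N\pi\int_{\mathbf D}f-\frac{|\tau|^2}{4\pi}\int\phi\,(L-\cL)|_{u=0}.
\]
We have $\int_{\mathbf D}f=2\pi\cos\alpha\,J_1(|\tau|)/|\tau|=O(|\tau|^{-3/2})$. In particular the term $\frac12\mathbf 1_{\mathbf D}$ contributes $O(|\tau|^{1/2})$. The three propositions give $Z_\alpha=Z+O_\prec(N^{-c})$. As $|S|\le N$, this proves \eqref{eq:mom}. The cases $k=1,2$ and $\alpha=0,\pi/2$ give
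\[
N^2K_{\mathbf F}=\mathfrak e^2+\tfrac14|\tau|^2(\mathfrak v_0+\mathfrak v_{\pi/2})+O\big(N^{-c}(|\mathfrak e||\tau|+|\tau|^2)\big).
\]
This is \eqref{eq:main}, because $\inf_sJ_1(2s)/s>-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In this range $NJ_1(|\tau|)/|\tau|=O(N^{-\varepsilon}|\tau|)$. Also $s^2/(|\tau|^2t^2)=t^{-2}-|\tau|^{-2}$. This gives \eqref{eq:ramp}. The limit laws follow from \eqref{eq:mom} and the Cram\'er--Wold theorem. In the three cases $\mathfrak v_\alpha$ tends to $\frac12$, $1$, $\cos^2\alpha$, and $2\mathfrak e/|\tau|$ tends to $0$, $0$, $1$.
\end{proof}

\subsection{Divergences}
Let $\partial_{ab},\bar\partial_{ab}$ be the Wirtinger derivatives in $X_{ab}$. Our functions are defined for all complex matrices, so these make sense in the real case too. We write $\partial^j$ for any product of $j$ of them with the same $(a,b)$, and $\sd^j=N^{-j/2}\partial^j$. For an $N\times N$ matrix $V=V(X)$ and a scalar $\Phi=\Phi(X)$ put
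\begin{gather*}
\cD(V)=\Tr X^*V-\frac1N\sum_{ab}\partial_{ab}V_{ab},\qquad\cD'(V)=\frac\iota N\sum_{ab}\bar\partial_{ab}V_{ab},\\
\Gamma(V,\Phi)=\frac1N\sum_{ab}V_{ab}(\partial_{ab}+\iota\bar\partial_{ab})\Phi .
\end{gather*}
For $r\ge0$, let $\cC_r$ denote any expression
\[
\cC_r=N^{-1/2}\sum_{ab}\sd^{j_0}V_{ab}\prod_{k=1}^r\sd^{j_k}\Phi^\#,\qquad j_0\ge0,\quad j_1,\dots,j_r\ge1,\quad j:=j_0+\dots+j_r\ge2,
\]
where each $\Phi^\#$ is $\Phi$ or $\bar\Phi$. We write $\|V\|_*\prec B_1$ if $\sum_{ab}|\sd^jV_{ab}|^2\prec B_1^2$ for all $j\ge0$. We write $\|\Phi\|_*\prec B_2$ if $\sum_{ab}|\sd^j\Phi|^2\prec B_2^2$ for all $j\ge1$. If also $\sd^j\Phi\prec B_3$ for all $j\ge1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:CS}
\Gamma(V,\Phi^\#)\prec N^{-1/2}B_1B_2,\qquad\cC_r\prec N^{-1/2}B_1B_2B_3^{r-1}\quad(r\ge1).
\end{equation}

In all applications, $\Phi$ and the $V_{ab}$ are polynomials of bounded degree in entries of resolvents with $|\eta|\ge N^{-5/4}$, or integrals of such, with deterministic coefficients of total size at most $N^C$. We assume this in the next lemma.

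\begin{lemma}\label{lem:cum}
Let $B\ge N^{-C}$ be deterministic and $\Phi=\cD(V)-\cD'(V)+O_\prec(B)$. If $\Gamma(V,\Phi^\#)\prec B^2$ and all $\cC_r\prec B^{r+1}$, then $\Phi\prec B$. For real $\Phi$ one may replace $\cD-\cD'$ and $\Gamma$ by their real parts.
\end{lemma}

\begin{proof}
Let $H$ be a monomial in $\Phi,\bar\Phi$ of degree $n$. The cumulant expansion of $\E\bar X_{ab}V_{ab}H$ (see \cite{HK}) gives, for any $D$,
\begin{equation}\label{eq:cum}
\E\big[(\cD-\cD')(V)\,H\big]=\E\,\Gamma(V,H)+O\Big(\sum\E|\cC_r||\Phi|^{n-r}+N^{-D}\Big),
\end{equation}
with a finite sum in which $r\le n$. To justify the truncation, note that resolvent entries are $O_\prec(N^{1/4})$ by Fact~\ref{fact}(i). By a resolvent expansion this remains true when $X_{ab}$ is replaced by any number of modulus at most $N^{-1/3}$. So each further order gains a factor $O_\prec(N^{-1/4})$.

Taking $H=\Phi^{k-1}\bar\Phi^k$ and using Young's inequality, we get $\E|\Phi|^{2k}\lesssim N^cB^{2k}$ for all $k$ and $c>0$. Markov's inequality concludes the proof. For real $\Phi$, take the real part of \eqref{eq:cum}.
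\end{proof}

The next lemma says that averaging in $z$ reduces Hilbert--Schmidt norms. It also applies to gradients, since $(\bar\partial_{ab}\varphi)_{ab}=\frac12\sum_i(\partial_{\lambda_i}\varphi)\bu_i\bv_i^*$ for a function $\varphi$ of the singular values.

\begin{lemma}\label{lem:avg}
If $\mu_1,\mu_2\gtrsim1/N$, then
\begin{equation}\label{eq:absG}
\Tr|G_1||G_2|\prec N(\varpi_1+\varpi_2+|z_1-z_2|)/Q_0 .
\end{equation}
Let $\eta=\eta(z)$ satisfy $\mu\gtrsim1/N$, and let $W_z=\sum c_i\bu_i\bv_i^*$ or $W_z=\sum c_i\bv_i\bv_i^*$. Suppose that $|c_i|\le g(z)/\hl_i$ for all $i,z$, or that $|c_i|\le g(z)\gamma/\hl_i^2$ for all $i,z$, where $g$ may be random. Then $\|\int W_z\|_2\prec\sqrt N\|g\|_{L^2}$.
\end{lemma}

\begin{proof}
Since $\eta\Im G$ increases with $\eta$, the first bound of Fact~\ref{fact}(iii) extends to $\mu_j\gtrsim1/N$. Summing it as in \eqref{eq:dyadic}, with $\omega^2\lesssim|\kappa|+\sqrt\mu$, gives \eqref{eq:absG}. By Cauchy--Schwarz, $|\Tr W_{z_1}W_{z_2}^*|$ is at most $g(z_1)g(z_2)$ times $\Tr|G_1||G_2|$ or $\Tr\Im G_1\Im G_2/(\omega_1\omega_2)$. Both are $O_\prec(N/(|z_1-z_2|^2+N^{-1}))$, and Schur's test finishes the proof.
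\end{proof}

Put $U_0=NuRY$. From $\partial_{ab}G_{kl}=-G_{ka}G_{N+b,l}$ we obtain the two loop equations
\begin{align}
-\cD(U_0)&=q^2+Nuq-N^2u-Nu\,\overline{zh}=q_c^2+N(2\mu+u)q_c-Nu\,\overline{zh_c},\label{eq:loop1}\\
Nu\,\cD(R)=Nu\,\cD(\tilde R)&=(Nu+q)h+N\bar zq=\frac{Nu}\gamma h_c+q_ch_c+N\gamma\bar zq_c .\label{eq:loop2}
\end{align}
The product rule is $\cD(HV)=H\cD(V)-N^{-1}\sum V_{ab}\partial_{ab}H$. For $V=N\varphi_1(uR)Y$ and $H=\sum\varphi_2(w_i)$ it reads $\cD(HV)=H\cD(V)+\sum\varphi_1(w_i)\varphi_2'(w_i)\dot w_i$. Since $\sum(2w_i\ddot w_i-\dot w_i^2)=\dot\bb-\bb$, we get
\begin{equation}\label{eq:prod}
\cD(qU_0)=q\cD(U_0)+\bb,\qquad\cD(q\dot U_0-2\dot qU_0)=q\cD(\dot U_0)-2\dot q\cD(U_0)-(\dot\bb-\bb).
\end{equation}
The same holds with $q_c$ in place of $q$. When \eqref{eq:loop1} is inserted in the second identity, the cubic terms $q^2\dot q$ cancel. This is what allows us to work where $q$ is not concentrated.

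\subsection{Large scales}
Let $T_k=\|R^{1/4}\tilde R^{1/4}\|_k$, and let $T$ be the maximum of $\|R_{z_1}^{1/4}\tilde R_{z_2}^{1/4}\|_2$ over $z_1,z_2\in\{z,\bar z\}$. Since $|\langle\bu_i,\bv_i\rangle|\le\hl_iT_\infty$,
\begin{equation}\label{eq:hdot}
|\dot h|+u^2|\Tr Y^*R^3|\le2qT_\infty .
\end{equation}

\begin{lemma}\label{lem:T}
Let $\cN:=N\mu\ge N^c$ for a fixed $c>0$, and $\Lambda:=(\sqrt\mu+\kappa_-)/\mu$. Then $T_\infty\prec\Lambda$ and $T+|h_c|\prec\cN^{1/2}\Lambda$.
\end{lemma}

\begin{proof}
By \eqref{eq:det2}, $\gamma\lesssim\sqrt\mu+\kappa_-$ and $\omega^{-2}\lesssim\Lambda$. Let $F=\big(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\big)$. A \emph{chain} is a product $\sK=G_1F_1G_2\cdots F_{n-1}G_n$ with $F_j\in\{F,F^*\}$, $G_j=G_{z_j}(\pm i\eta_j)$, $z_j\in\{z,\bar z\}$ and $\eta\le\eta_j\le1$. Let $\sK_{[j,k]}$ be its part from $G_j$ to $G_k$. For $n\ge2$, the equation defining $G_1$ gives
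\begin{equation}\label{eq:chain}
\begin{split}
\cD(\sK^{11})={}&\Big(\pm i\eta_1+\frac{\Tr G_1^{11}}N\Big)\Tr\sK^{21}+\Big(\bar z_1+\frac{h_n}N\Big)\Tr\sK^{11}\\
&+\Tr(F_1\sK_{[2,n]})^{21}+\frac1N\sum_{1<j<n}\Tr\sK_{[1,j]}^{11}\Tr\sK_{[j,n]}^{21}.
\end{split}
\end{equation}
The first bracket is $\pm i\omega_1(1+O_\prec(1/\cN))$. We apply Lemma~\ref{lem:cum} with $V=\sK^{11}/(\pm i\omega_1)$ and $\Phi=\Tr\sK^{21}=\Tr\sK F$. For $n=1$ we take $\Phi=h_c(z_1,\eta_1)$ and use \eqref{eq:loop2} instead of \eqref{eq:chain}.

\emph{Step 1: the fluctuation terms.} Let $\Psi\ge\cN^{1/\max(n,2)}\Lambda$ be deterministic. If $n\le2$, assume $T\prec\Psi$. If $n>2$, assume that all $z_j=z$, $T_n\prec\Psi$ and $T\prec\cN^{1/2}\Lambda$. We claim that for some $c'>0$, independent of $\Psi$, and $B=N^{-c'}\Psi^n$,
\begin{equation}\label{eq:fluct}
\cD'(V)\prec B,\qquad\Gamma(V,\Phi^\#)\prec B^2,\qquad\cC_r\prec B^{r+1}.
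\end{equation}

Write each $G_j$ as $|G_j|^{1/2}O_j|G_j|^{1/2}$ with $O_j$ unitary, and use H\"older's inequality. Two neighbors in a trace meet either in a \emph{mixed} junction $|G_j|^{1/2}F_j|G_k|^{1/2}$, or in a \emph{plain} junction, where $F_j$ is replaced by the projection onto a block. Mixed junctions are controlled by $T$ and the $T_k$. A plain junction has operator norm at most $(\eta_j\eta_k)^{-1/2}$ and Hilbert--Schmidt norm $O_\prec(\sqrt{N\omega/\eta})$.

Now $\Gamma$ is $(N\omega_1)^{-1}$ times a sum of traces with one plain and $2n$ mixed junctions. The terms from $\partial_{ab}$ are thus $O_\prec(\Psi^{2n}/\cN)$. In the terms from $\bar\partial_{ab}$, which occur only in the real case, a chain meets a transposed chain in one plain and one mixed junction. Estimating these two in Hilbert--Schmidt norm gives $\cN^{-1/2}T\Psi^{2n-1}$. In the same way $\cD'(V)\prec\cN^{-1/2}T\Psi^{n-1}$.

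A summand of $\cC_r$ is a product of $j+1$ entries of chains, with $n(r+1)-1$ mixed junctions in total. By \eqref{eq:apriori}, a chain with $k$ mixed junctions has entries $O_\prec(\Psi^k)$ and Hilbert--Schmidt norm $O_\prec(\sqrt{N\omega/\eta}\,\Psi^k)$. If $j=2$, each of $a,b$ occurs three times, so one entry carries both indices. We sum that entry by Cauchy--Schwarz. For $j\ge3$ we use the entrywise bounds and $\omega\ge\sqrt\mu$. This gives
\[
\cC_r\prec N^{-(j-3)_+/2}\mu^{-1/2}\Psi^{n(r+1)-1}.
\]
Since $r\le j$ and $\sqrt\mu\,\Psi\ge\cN^{1/\max(n,2)}$, \eqref{eq:fluct} follows.

\emph{Step 2: $n=1,2$.} Suppose $T\prec\Psi$ with $\Psi\ge\cN^{1/2}\Lambda$. At every scale $\eta_1\ge\eta$, \eqref{eq:loop2} gives $h_c=\cD(\gamma R)+O_\prec(\Lambda+|h_c|/\cN)$. Iterating Lemma~\ref{lem:cum} yields $h_c\prec\Psi$ at all these scales.

By \eqref{eq:dyadic}, to bound $T^2$ it suffices to bound $\eta_1\eta_2\Tr\tilde R_1R_2=-\Tr\sK^{21}$, where $\sK=G_1F^*G_2$. Replacing $X$ by $X^*$ if necessary, we assume $\eta_1\ge\eta_2$. If $|z_1-z_2|^2\ge\mu_1$, then $\bar z_1-\bar z_2=Y_2^*-Y_1^*$ gives
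\[
|z_1-z_2|\,\|\tilde R_1^{1/2}R_2^{1/2}\|_2\le\|\tilde R_1^{1/2}\|_2+\|R_2^{1/2}\|_2,
\]
and hence $\Tr\sK^{21}\prec N$. Otherwise we use \eqref{eq:chain}. Its third term is $O_\prec(N\omega_2)$. In the second, $\bar z_1+h_2/N\prec\sqrt{\mu_1}+\kappa_-+\Psi/N$ and
\[
|\Tr\sK^{11}|=\eta_2|\Tr R_2Y_1\tilde R_1|\le\eta_2\|R_2^{1/2}\|_2\|\tilde R_1^{1/2}R_2^{1/2}\|_2\prec\omega_1\sqrt{N/\mu_1}\,\Psi .
\]
So Lemma~\ref{lem:cum} gives $T^2\prec\cN^{1/2}\Lambda\Psi+N^{-c'}\Psi^2$. Iterating from $\Psi=N^C$ proves the bounds on $T$ and $h_c$.

\emph{Step 3: even $n\ge4$.} Suppose $T_n\prec\Psi=\Xi\,\cN^{1/n}\Lambda$ with $\Xi\ge1$. Interpolation with Step 2 gives $T_k^k\prec\cN\Lambda^k\Xi^{n(k-2)/(n-2)}$ for $2\le k\le n$. By \eqref{eq:dyadic}, $T_n^n$ is bounded by $O(\log^nN)$ terms $|\Tr\sK F|$. By cyclicity and the symmetry $X\leftrightarrow X^*$, we may assume that $\eta_1$ is the largest $\eta_j$. After division by $\omega_1$, the last three terms of \eqref{eq:chain} are dominated by
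\[
\frac{\gamma_n+\cN^{1/2}\Lambda/N}{\omega_1\eta_n}T_{n-1}^{n-1}+\frac{T_{n-2}^{n-2}}\mu+\frac{T_2T_{n-1}^{n-1}}{\cN^{1/2}}+\frac1\cN\sum_{2<j<n}T_{j-1}^{j-1}T_{n-j+1}^{n-j+1}\prec\frac{\Psi^n}\Xi .
\]
Here we used $\gamma_n/(\omega_1\eta_n)\le\omega^{-2}\lesssim\Lambda$. By Lemma~\ref{lem:cum}, we may replace $\Xi$ by $\Xi^{1-1/n}+N^{-c'/n}\Xi$. Iterating, $T_\infty\le T_n\prec\cN^{1/n}\Lambda$, and $n$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:large}]
Let $\eta(z)$ be given by $\mu=\ell^2$. On the support of $\phi$ we have $\kappa+\varpi\sim\varpi\gtrsim\ell$. By \eqref{eq:det2}, each $z$-derivative of $\gamma$, $\eta$, $v$ or $A$ costs a relative factor $O(1/\ell)$.

A derivative of $G_z(i\eta(z))$ inserts $F$, $F^*$ or $\nabla\eta$ between two resolvents. The resulting junction has norm $O_\prec(1/\ell)$, by Lemma~\ref{lem:T} in the first two cases and by $\|G\|\le1/\eta$ in the third. Now $\nabla L$, $q$ and $\bb$ are traces of polynomials in $G$, $F$, $F^*$. Hence $\nabla^kP_\hi\prec N^C\ell^{-k}$, with $C$ independent of $k$.

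Finally, $\phi=\Re[e^{i(tx+sy)}\varphi]$ with $|\nabla^k\varphi|\lesssim\ell^{-k}$. Integrating by parts $k$ times gives the bound $N^C(\ell|\tau|)^{-k}=N^{C-k\xi}$.
\end{proof}

\subsection{Small scales}
We prove Proposition~\ref{p:small}. For any set $\Omega$ and any $u=u(z)\in[N^{-3},1]$,
\begin{equation}\label{eq:tail}
0\le\int_\Omega\big(L(u)-L(0)\big)\prec\int_\Omega q(u)+N^{-1}.
\end{equation}
Indeed, the integrand is $O(q\log N)$ where $\lambda_1\ge N^{-D'}$. By Fact~\ref{fact}(iv), the remaining set has area at most $N^{-10}$ with probability $1-O(N^{10-D})$, and the integrand has $L^2$ norm $O_\prec(N)$. By \eqref{eq:tail} and \eqref{eq:apriori}, any set of area $O_\prec(N^{-1/2+2\delta})$ may be discarded in Proposition~\ref{p:small}.

\emph{Outside the disk.} Let $\kappa\le-N^{-1/2+2\delta}$. By Fact~\ref{fact}(ii), the odd function $\Tr(G-M)(\zeta)$ is analytic in a disk of radius $\sim|\kappa|^{3/2}$. On the boundary it is $O_\prec(1/|\Im\zeta|)$. Since $\log|\sin|$ is integrable, subharmonicity shows that it is $O_\prec(|\zeta|/|\kappa|^3)$ in the disk of half the radius. Thus $q_c\prec u/|\kappa|^3$ for $u\le u_\lo\sim\mu_\lo|\kappa|$. As $A\sim N\kappa^2$, we obtain $(L-\cL)|_{u=0}-P_\lo\prec\mu_\lo/\kappa^2$. This integrates to $O_\prec(N^{-1/2})$.

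\emph{Inside the disk.} Split $\mathbf D$ dyadically into sets $\Omega$ on which $\kappa\sim\kappa_0\le1$ and, in the real case, $|y|\sim y_0\le1$. In the complex case put $y_0=1$. Then $|\Omega|\lesssim\fa:=\kappa_0y_0$. It suffices to treat one of the $O(\log^2N)$ sets with $\fa\ge N^{-1/2+2\delta}$. Put
\[
\nu=N\sqrt\kappa\,\eta,\qquad\nu_0^2=N^{-1/2+\delta}/\fa,\qquad\sx_k=\min(1,N\sqrt\kappa\,\hl_k)\quad(k=1,2).
\]
Then $N^{-1/4}\le\nu_0\le1$. Let $u_0(z)$ correspond to $\nu=\nu_0$. For $u\le u_\lo$, both $N\mu$ and $A/2$ equal $\nu(1+O(\mu/\kappa^2))$. We first collect some bounds for $\nu_0\le\nu\le1$. For $\nu\ge1$ and $u\le u_\lo$ they hold with $\sx_k=1$ and an additional factor $N^{C\delta}$.

Let $\hl_i^\circ$ be the value of $\hl_i$ at $\nu=1$. Then
\begin{equation}\label{eq:mono}
\hl_i\gtrsim\sx_k\hl_i^\circ\qquad(i\ge k).
\end{equation}
Apply Lemma~\ref{lem:T} at $\mu=N^{-1+c}$ with $c$ arbitrarily small. By \eqref{eq:mono}, $T_\infty\prec\sqrt N/\sx_1$, and integrating \eqref{eq:hdot} gives $h+N\bar z\prec\sqrt N/\sx_1$. So \eqref{eq:loop1} becomes
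\begin{equation}\label{eq:loop0}
-\cD(U_0)=q^2-\nu^2(1-\rho),\qquad\rho:=\frac{q-\bar z(\bar h+Nz)}{N\kappa},\qquad|\rho|+\frac{|\dot\rho|}q\prec\frac1{\sqrt N\kappa\sx_1}\lesssim1 .
\end{equation}

Fix $a,b$, and put $\varrho_i=|\bu_i(a)|^2+|\bv_i(b)|^2$ and $\tilde w_i=w_i+\nu\eta\varrho_i/\hl_i^2$. By \eqref{eq:apriori} at $\nu=1$ and \eqref{eq:mono},
\begin{equation}\label{eq:sums}
\sum_{i\ge k}\varrho_i/\hl_i\prec1/\sx_k,\qquad\sum_{i\ge k}\tilde w_i\prec\nu^2/\sx_k^2 .
\end{equation}
Let $\mathsf B\in\{uR,(uR)^2\}$ and $\mathsf C\in\{RY,uR^2Y\}$. Both $\mathsf B/\eta$ and $\mathsf C$ are blocks of linear combinations of $G$ and $\eta G^2$. Each differentiation after the first produces one more entry of size $O_\prec(1/\sx_1)$. Hence, for $j\ge1$,
\begin{equation}\label{eq:elements}
\eta^{-1}|\langle\bu_i,(\partial^j\mathsf B)\bu_k\rangle|+|\langle\bu_i,(\partial^j\mathsf C)\bv_k\rangle|\prec\sx_1^{1-j}\frac{\sqrt{\varrho_i\varrho_k}}{\hl_i\hl_k}.
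\end{equation}
We claim that, for $j\ge0$,
\begin{equation}\label{eq:cancel}
\partial^j\mathsf C_{ab}\prec\sx_1^{-j-1},\qquad\partial^j\big[(\Tr\mathsf B-\mathsf B)\mathsf C\big]_{ab}\prec\nu\,\sx_1^{-j-1}\sx_2^{-1}.
\end{equation}
The first bound is immediate. For the second, let $\mathsf B',\mathsf C'$ be derivatives of $\mathsf B,\mathsf C$ of total order $j$, written in the singular bases. They contribute
\[
\sum_{i,k,l}\bu_i(a)\overline{\bv_l(b)}\,\big(\mathsf B'_{kk}\mathsf C'_{il}-\mathsf B'_{ik}\mathsf C'_{kl}\big),
\]
and the terms with $k=i$ cancel. Undifferentiated factors are diagonal. So \eqref{eq:elements} bounds the rest by $\nu^{-1}\sx_1^{1-j}\sum_{k\ne i}\tilde w_k\varrho_i/\hl_i$. One of $i,k$ is at least $2$, and \eqref{eq:sums} proves the claim.

Let $e_k$ be the elementary symmetric polynomials in the $w_i$. They are sums of principal minors of $uR$, and $\langle\bu_i,\partial^j(uR)\bu_k\rangle\prec\nu^{-j}\sqrt{\tilde w_i\tilde w_k}$ by \eqref{eq:elements}. Therefore, for $j\ge0$,
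\begin{equation}\label{eq:ek}
\partial^je_1\prec\nu^{2-j}\sx_1^{-2},\qquad|\partial^je_2|+|\partial^je_3|\prec\nu^{4-j}(\sx_1\sx_2)^{-2}.
\end{equation}
Finally, in the real case, let $W$ be $\mathsf C$, $\mathsf B\mathsf C$ or $(\Tr\mathsf B)\mathsf C$. Then $N\cD'(W)$ is a combination, with coefficients $O_\prec(1)$, of traces $\Tr W_1W_2^T$, where $W_1,W_2$ are of the form $\eta^k(G^{k+1})^{12}$. By \eqref{eq:absG} and \eqref{eq:mono},
\begin{equation}\label{eq:Dprime}
\cD'(W)\prec N^{-1}\Tr|G_z||G_{\bar z}|\prec(\sx_1y_0)^{-2}.
\end{equation}

From now on $\sx_1,\sx_2$ are taken at $\nu=\nu_0$, where they are smallest. The next lemma takes the place of a regularity assumption on $\chi$.

\begin{lemma}\label{lem:weg}
Let $g_1=\sx_1^{-2}$ and $g_2=(\sx_1\sx_2)^{-2}$. Then $\int_\Omega g_k\prec\fa$ for $k=1,2$.
\end{lemma}

\begin{proof}
We have $(q-uR)U_0=(q-1)U_0+\dot U_0$. So \eqref{eq:loop0} and \eqref{eq:prod} give
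\begin{align*}
H_1:=\frac{q^2}{\nu^2}&=-\cD\Big(\frac{RY}{N\kappa}\Big)+1-\rho,\\
H_2:=\frac{2e_2+e_1e_2+3e_3}{\nu^4}&=-\cD\Big(\frac{(q-uR)RY}{N\kappa\nu^2}\Big)+\frac{q-q\rho-\dot\rho}{\nu^2}.
\end{align*}
We use $H_1$ at $\nu=2^m\nu_0\le1$, $m\ge0$, and $H_2$ at $\nu=\nu_0$. Then $g_1\lesssim1+\sum_\nu H_1$ and $g_2\le g_1+H_2$. We treat $k=1$ first and then $k=2$. In both cases $\Phi:=\int_\Omega H_k=\cD(V)+O_\prec(\fa)$, where $-V$ is the integral of the displayed field.

Suppose that $\int_\Omega g_k\prec\cI$ for a deterministic $\cI\ge\fa$. By \eqref{eq:cancel} and \eqref{eq:ek}, for $j\ge1$,
\[
\partial^jV_{ab}\prec\frac{\nu_0^{-j}\cI}{N\kappa_0},\qquad\partial^j\Phi\prec\nu_0^{-j}\cI .
\]
By \eqref{eq:mono} and \eqref{eq:sums}, the coefficient of $\bu_i\bv_i^*$ in the field is $O_\prec(\sqrt{g_k}/(N\kappa\nu_0\hl_i^\circ))$. Also $|\partial_{\lambda_i}H_k|\lesssim H_k/\hl_i\prec\nu_0^{-3}\sqrt{g_k}/\hl_i^\circ$. Using Lemma~\ref{lem:avg} for $V$ itself and for the gradient of $\Phi$, we get
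\[
\|V\|_*\prec\frac{\sqrt\cI+\cI}{\sqrt N\kappa_0\nu_0},\qquad\|\Phi\|_*\prec\frac{\sqrt\cI+\cI}{\nu_0^3}.
\]
By the choice of $\nu_0$, the product of these bounds is $O(N^{1/2-2\delta}\cI^2)$. Moreover $\sd^j\Phi\prec N^{-1/4}\cI$ and $\cC_0\prec\cI/(\sqrt N\kappa_0\nu_0^2)\le N^{-\delta}\cI$. By \eqref{eq:Dprime}, $\cD'(V)\prec\cI/(N\kappa_0y_0^2)\le N^{-4\delta}\cI$ for $k=1$, and $\cD'(V)\prec\fa/(N\kappa_0y_0^2\nu_0^2)\le\fa$ for $k=2$.

Now \eqref{eq:CS} and Lemma~\ref{lem:cum} give $\int_\Omega g_k\prec\fa+N^{-\delta}\cI$. We iterate, starting from $\cI=N$.
\end{proof}

\begin{proof}[End of the proof of Proposition~\ref{p:small}]
Write $\simeq$ for equality up to $O_\prec(N^{C\delta}/(\sqrt N\kappa\sx_1)+\nu_0^2g_2)$. By Lemma~\ref{lem:weg}, such errors integrate over $\Omega$ to $O_\prec(N^{-1/2+C\delta})$. By \eqref{eq:sums}, $q(u_0)\simeq0$, so \eqref{eq:tail} lets us replace $L(0)$ by $L(u_0)$. From \eqref{eq:prod} and \eqref{eq:loop0} we obtain
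\begin{align*}
u\partial_u\Big(L-2q-\frac\bb{\nu^2}\Big)&\simeq\cD\Big(\frac{q\dot U_0-2\dot qU_0}{\nu^2}\Big)&&\text{for }u_0\le u\le u_\lo,\\
\frac\bb{\nu^2}\simeq\frac{q\dot q}{\nu^2}&\simeq\frac12-\cD\Big(\frac{\dot U_0}{2\nu^2}\Big)&&\text{at }u=u_0,\\
P\simeq L+N\kappa-2\nu+\frac{(q-\nu)^2}\nu-\frac\bb{\nu^2}&\simeq L+N\kappa-2q-\frac\bb{\nu^2}-\cD\Big(\frac{U_0}\nu\Big)&&\text{at }u=u_\lo .
\end{align*}
The second line uses $0\le q\dot q-\bb\le2e_2$. Together these give $L(u_0)+N\kappa-\frac12-P_\lo\simeq\cD(V_z)$, where
\begin{align*}
V_z&=\frac{U_0}\nu\Big|_{u_\lo}-\frac{\dot U_0}{2\nu^2}\Big|_{u_0}-\int_{u_0}^{u_\lo}\frac{q\dot U_0-2\dot qU_0}{\nu^2}\frac{du}u\\
&=\Big(\frac{U_0}\nu-\frac{\dot U_0}{2\nu^2}\Big)\Big|_{u_\lo}-\int_{u_0}^{u_\lo}\frac{(q-uR)\dot U_0-2\big(\dot q-uR+(uR)^2\big)U_0}{\nu^2}\frac{du}u .
\end{align*}
The second form follows from $u\partial_u(\dot w_i/2\nu^2)=-w_i\dot w_i/\nu^2$. In it the singular boundary term at $u_0$ has disappeared, and the integrand is $(N\kappa)^{-1}$ times a combination of matrices $(\Tr\mathsf B-\mathsf B)\mathsf C$.

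Let $V=\int_\Omega\phi V_z$ and $\Phi=\int_\Omega\phi\,(L(u_0)+N\kappa-\frac12-P_\lo)$. We omit factors $N^{C\delta}$. By \eqref{eq:cancel}, $\partial^j(V_z)_{ab}\prec\sx_1^{-j}\sx_2^{-1}/(N\kappa)$, while $\partial^jL(u_0)\prec\sx_1^{-j}$. So Lemma~\ref{lem:weg} gives, for $j\ge1$,
\[
\partial^jV_{ab}\prec\frac\fa{N\kappa_0}\nu_0^{-(j-2)_+},\qquad\partial^j\Phi\prec\fa\,\nu_0^{-(j-2)_+}.
\]
Together with Lemma~\ref{lem:avg} for $g=\mathbf 1_\Omega/\sx_1$, this yields $\|V\|_*\prec\sqrt\fa/(\sqrt N\kappa_0)$ and $\|\Phi\|_*\prec\sqrt\fa$. It also yields $\sd^j\Phi\prec N^{-1/2}$ and $\cC_0\prec N^{-1/2}$. By \eqref{eq:Dprime}, $\cD'(V)\prec1/(Ny_0)\le N^{-1/2}$. Since $\fa\le\kappa_0$, \eqref{eq:CS} and Lemma~\ref{lem:cum} give $\Phi\prec N^{-1/2+C\delta}$.
\end{proof}

\subsection{Intermediate scales}
We now prove Proposition~\ref{p:mid}. Here $\mu_\lo\le\mu\le\mu_\hi$, so $A\gtrsim N^{2\delta}$. Put
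\[
U=U_0-Nu\gamma z\tilde R,\qquad W=\frac UA-\frac4{A^2}\big(q_c\dot U-2\dot q_cU\big),\qquad V_z=\int_{u_\lo}^{u_\hi}W\frac{du}u .
\]

\begin{lemma}\label{lem:mid}
$P_\lo-P_\hi=\Re\cD(V_z)+O_\prec\big((\sqrt N|\kappa|+1)^{-1}+N^{-\delta}\mathbf 1_{\kappa<0}\big)$.
\end{lemma}

\begin{proof}
By \eqref{eq:loop1} and \eqref{eq:loop2}, $-\Re\cD(U)=\mathsf e+\gamma q_c\Re(zh_c)$, where $\mathsf e=q_c^2+Aq_c$. Use \eqref{eq:prod} for the part $U_0$ of $U$. For the part containing $\tilde R$, the extra terms in the product rule are $O(\gamma qT_\infty)$, as in \eqref{eq:hdot}. Hence
\[
-\Re\cD(W)=\frac{\mathsf e}A-\frac4{A^2}\big(q_c\dot{\mathsf e}-2\dot q_c\mathsf e+\dot\bb-\bb\big)+O_\prec\Big(\frac\gamma A\Big[|h_c|+\frac{|\dot h_c|+qT_\infty}A\Big]\Big).
\]
We have $\gamma/A\sim1/(N\varpi)$ and $|\dot h_c|\lesssim qT_\infty+N\mu/\varpi$. By Lemma~\ref{lem:T}, the error is $O_\prec((1+\kappa_-/\sqrt\mu)/(\sqrt N\varpi))$.

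Since $q_c\dot{\mathsf e}-2\dot q_c\mathsf e=\dot Aq_c^2-Aq_c\dot q_c$, the main term equals
\[
\dot P+\Big(1-\frac{2\dot A}A\Big)\Big(\frac{q_c^2}A+\frac{4\bb}{A^2}\Big).
\]
Always $|\dot A|\lesssim A$. If $\gamma\le\kappa$, then $\gamma\partial_\gamma\log A=1+O(\gamma/\kappa)$ and $\gamma\partial_\gamma\log u=2+O(\gamma/\kappa)$. So $|1-2\dot A/A|\lesssim\gamma/\varpi$ in all cases, and the second summand is $O_\prec(1/(N\varpi^2))$. Integrating against $du/u$ proves the lemma.
\end{proof}

Against $\phi$, the error in Lemma~\ref{lem:mid} integrates to $O_\prec(N^{-1/2}+N^{-\delta}\ell)=O_\prec(N^{-c}/|\tau|)$. By \eqref{eq:det1},
\begin{equation}\label{eq:Vz}
V_z=\int_{\mu_\lo}^{\mu_\hi}\big(RY-\gamma z\tilde R+W'\big)\frac{d\mu}{(1-\gamma)\varpi}.
\end{equation}
Here $W'$ is a combination of $RY$, $uR^2Y$, $\gamma\tilde R$ and $\gamma u\tilde R^2$, whose coefficients are $q_c$ or $\dot q_c$ times deterministic factors of size $O(N^{-2\delta})$.

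\emph{Step 1: bounds on a shell.} Let $\Omega$ be the part of $\operatorname{supp}\phi$ where $|\kappa|+\ell\sim\varsigma$, for a dyadic $\varsigma\in[\ell,1]$. For a bounded deterministic real $g$, put $V=\int_\Omega gV_z$ and $\Phi=\int_\Omega g\,(P_\lo-P_\hi)$. By \eqref{eq:det2},
\[
\int_0^{\ell^2}\Big(\|\varpi^{-1}\|_{L^2(\Omega)}+\|(\varpi\omega)^{-1}\|_{L^1(\Omega)}\Big)d\mu\lesssim\ell^2\varsigma^{-1/2}.
\]
Indeed, both norms are $O(\varsigma^{-1/2})$ if $\varsigma\ge C\ell$, and $O(\sqrt{\ell/\mu})$ otherwise.

All derivatives of the entries of the bracket in \eqref{eq:Vz} are $O_\prec(1/\omega)$. Moreover $L_\lo-L_\hi=-\int q\,du/u$, and $|\partial_{\lambda_i}q|+|\partial_{\lambda_i}\bb|\lesssim\omega\gamma/\hl_i^2$ with $\omega^2\lesssim\varsigma$. With Lemma~\ref{lem:avg} we obtain, for $j\ge1$,
\begin{equation}\label{eq:shell}
\partial^jV_{ab}\prec\ell^2\varsigma^{-1/2},\qquad\|V\|_*\prec\sqrt N\ell^2\varsigma^{-1/2},\qquad\partial^j\Phi\prec\varsigma,\qquad\|\Phi\|_*\prec\varsigma .
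\end{equation}
The contributions of $W'$ to $V$, and of the last two terms of $P$ to $\Phi$, obey these bounds with an extra factor $N^{-2\delta}$.

In $\cC_0$ with $j=2$ we meet $\omega^{-1}$ times sums over $a,b$ of products of three entries of matrices $\eta^kG^{k+1}$. Either all three entries carry both indices, or their indices are $aa$, $bb$ and $ab$ (or $ba$). In the first case the sum is $O_\prec(\|G\|_2^2)$. In the second it is a bilinear form of size $O_\prec(N\|G\|)$. Both are $O_\prec(N/\eta)$, and $\int_{\mu_\lo}^{\mu_\hi}\int_\Omega(\varpi\mu)^{-1}d\mu\prec1$. Using \eqref{eq:shell} for $j\ge3$, we get
\begin{equation}\label{eq:C0}
\cC_0\prec N^{-1/2}+\ell^{3/2}.
\end{equation}

\emph{Step 2: the edge.} Let $\psi$ be a smooth radial monotone cutoff, equal to $1$ for $\kappa\ge2N^{-\delta_1}$ and to $0$ for $\kappa\le N^{-\delta_1}$, with $|\nabla\psi|\lesssim N^{\delta_1}$. The following lemma is trivial in the complex case, with $\mathfrak m=0$. It is proved in Section~\ref{sec:real}.

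\begin{lemma}\label{lem:real}
On a shell with $\varsigma\lesssim N^{-\delta_1}$ we have $\cD'(V)\prec\ell\sqrt\varsigma$. Moreover, $\Re\cD'(\int\psi fV_z)=\mathfrak m+O_\prec(N^{-c}/|\tau|)$, where
\[
\mathfrak m:=-2\pi\iota\cos\alpha\,\frac{|s|\sin t}{|\tau|^2\,t}.
\]
\end{lemma}

By Lemma~\ref{lem:cum}, \eqref{eq:CS}, \eqref{eq:shell} and \eqref{eq:C0}, each such shell contributes $O_\prec(\ell\varsigma^{1/4}+N^{-c}/|\tau|)$. Since $\xi<\delta_1/4$,
\[
\int(1-\psi)\phi\,(P_\lo-P_\hi)\prec N^{-c}/|\tau| .
\]
From now on let
\[
V=\int\psi fV_z,\qquad\Phi=\int\psi f(P_\lo-P_\hi)-\mathfrak m=\Re(\cD-\cD')(V)+O_\prec(N^{-c}/|\tau|).
\]
On $\operatorname{supp}\psi$, factors $\kappa^{-1}$, $\varpi^{-1}$ and $\omega^{-1}$ cost at most $O(N^{\delta_1})$.

\emph{Step 3: higher cumulants in the bulk.} We claim that
\begin{equation}\label{eq:Cr}
\cC_r\prec N^{-c}|\tau|^{-r-1}\qquad(r\ge0).
\end{equation}
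For $r=0$ this is \eqref{eq:C0}. For $r\ge1$, \eqref{eq:CS} and \eqref{eq:shell} give $\cC_r\prec N^{\delta_1}\ell^2N^{-(r-1)/2}$, which suffices if $r\ge2$.

Let $r=1$. If $j_0\ge2$ or $j_1\ge3$, the entrywise bounds in \eqref{eq:shell} gain a further $N^{-1/2}$. Otherwise $\cC_1$ contains $\partial V_{ab}$ or $\partial^2\Phi$. In this factor discard $W'$ and the last two terms of $P$, and replace $G$ by $M$. By Fact~\ref{fact}(i), the error gains $N^{-\delta}$ over \eqref{eq:shell}. What remains is, at fixed $\mu$, the integral of $f$ against a deterministic function with gradient $O(N^{C\delta_1})$. One integration by parts gains $N^{C\delta_1}/|\tau|$. Hence $\cC_1\prec N^{-\delta+C\delta_1}\ell^2$, and \eqref{eq:Cr} follows.

\emph{Step 4: the variance.} Take $E=\operatorname{diag}(0,1)$ in Fact~\ref{fact}(iii), and put
\[
Q=|1-p_1\bar p_2|^2-v_1^2v_2^2=|p_1-p_2|^2+\gamma_1v_2^2+\gamma_2v_1^2+\gamma_1\gamma_2 .
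\]
Solving the linear equation for $M_{12}$ gives the scalar blocks
\[
M_{12}^{11}=\frac{1-\bar p_1p_2}Q-1,\qquad M_{12}^{22}=-\frac{v_1v_2}Q,\qquad M_{12}^{21}=\frac{iv_1((1-\gamma_2)\bar p_1-\bar p_2)}Q .
\]
Regarding $Q$ as a function of $z_1,z_2,\gamma_1,\gamma_2$, we find
\[
\Re\Big[M_{12}^{11}-\frac{z_1}{i\omega_1}M_{12}^{21}\Big]=\frac{1-(1-\gamma_2)|p_1|^2}Q-1=(1-\gamma_1)\partial_{\gamma_1}\log Q .
\]
Therefore, on $\operatorname{supp}\psi$,
\begin{equation}\label{eq:2G}
\frac1N\Re\Tr\big[(R_1Y_1-\gamma_1z_1\tilde R_1)Y_2^*R_2\big]=(1-\gamma_1)\partial_{\gamma_1}\log Q+O_\prec\Big(\frac{N^{-\delta+\delta_1}}{Q_0}\Big).
\end{equation}
Now $\partial_{ab}L=(Y^*R)_{ba}$, and for real $X$ we have $\bar\partial_{ab}L(z)=\partial_{ab}L(\bar z)$. Discarding the same small terms as in Step 3, we get from \eqref{eq:Vz} and \eqref{eq:2G}
\[
\Re\Gamma(V,\Phi)=\iint\psi(z_1)\psi(z_2)f(z_1)\big[f(z_2)+\iota f(\bar z_2)\big]\mathcal K(z_1,z_2)+O_\prec(N^{-\delta+C\delta_1}\ell^2),
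\]
where $\mathcal K=-\iint_{[\mu_\lo,\mu_\hi]^2}\partial_{\mu_1}\partial_{\mu_2}\log Q\,d\mu_1d\mu_2$.

As a function of $z_1,z_2,\mu_1,\mu_2$, $Q$ has first and second derivatives $O(N^{C\delta_1})$, and $Q\ge N^{-C\delta_1}Q_0$. At $\mu_1=\mu_2=0$ we have $Q=|z_1-z_2|^2$, and $\partial_{\mu_j}Q=1$ if also $z_1=z_2$. Hence $\partial_{\mu_j}Q=1+O(N^{C\delta_1}Q_0^{1/2})$ and $Q=Q_0+O(N^{C\delta_1}Q_0^{3/2})$. It follows that
\[
-\partial_{\mu_1}\partial_{\mu_2}\log Q=Q_0^{-2}+O(N^{C\delta_1}Q_0^{-3/2}).
\]
At a total cost $O(N^{C\delta_1}\ell^3)$ we may thus replace $\mathcal K$ by $\mathcal K_0(z_1-z_2)=\iint Q_0^{-2}d\mu_1d\mu_2$, and then $\psi(z_2)$ by $\psi(z_1)$.

Write $Q_0^{-2}=\int_0^\infty\theta^{-3}e^{-Q_0/\theta}d\theta$. Convolution with $\mathcal K_0$ then multiplies $f(z)$ and $f(\bar z)$ by
\[
\pi\int_0^\infty\big(e^{-\mu_\lo/\theta}-e^{-\mu_\hi/\theta}\big)^2e^{-\theta|\tau|^2/4}d\theta=\frac{4\pi}{|\tau|^2}\big(1+O(N^{-c})\big),
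\]
because $\mu_\lo|\tau|^2\le N^{-\varepsilon}$ and $\mu_\hi|\tau|^2=N^{2\xi}$. Since $2f(z)f(\bar z)=\cos(2tx+2\alpha)+\cos(2sy)$, we have $\int\psi^2f(z)[f(z)+\iota f(\bar z)]=\pi\mathfrak v_\alpha+O(N^{-c})$. We conclude that
\begin{equation}\label{eq:Gamma}
\Re\Gamma(V,\Phi)=4\pi^2|\tau|^{-2}\big(\mathfrak v_\alpha+O_\prec(N^{-c})\big).
\end{equation}

\emph{Step 5: conclusion.} Let $Z=-|\tau|\Phi/2\pi$. By Lemma~\ref{lem:cum}, \eqref{eq:Cr} and \eqref{eq:Gamma}, $Z\prec1$. The real part of \eqref{eq:cum} with $H=\Phi^{k-1}$ then gives $\E Z=O(N^{-c})$ and
\[
\E Z^k=(k-1)\mathfrak v_\alpha\E Z^{k-2}+O(N^{-c})\qquad(k\ge2).
\]
This proves Proposition~\ref{p:mid}. \qed

\subsection{The mean in the real case}\label{sec:real}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Consider a shell near the edge. As in \eqref{eq:Dprime}, the terms in \eqref{eq:Vz} containing $RY$ or $uR^2Y$ have $\cD'$ dominated by
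\[
\frac1N\Tr|G_z||G_{\bar z}|\prec\frac{\varpi+|y|}{y^2+\mu}.
\]
For the terms containing $\tilde R$, one of the two junctions between $z$ and $\bar z$ is mixed. By Lemma~\ref{lem:T}, their $\cD'$ is dominated by
\[
\frac T{N\omega}\big(\Tr|G_z||G_{\bar z}|\big)^{1/2}\prec\frac{1+\kappa_-/\sqrt\mu}{\omega\,(|y|+\sqrt\mu)}.
\]
We integrate against $d^2z\,d\mu/\varpi$, first in the angle of $z$. The first bound gives $O_\prec(\varsigma\ell+\ell^2)$. For $\kappa<0$ we have $\varpi\omega\sim\sqrt{\varpi\mu}$ and $\kappa_-\lesssim\ell$, so the second gives $O_\prec(\ell^{3/2})$. This proves the first claim.

In the bulk the same two bounds show that $W'$ contributes $O_\prec(N^{-2\delta+C\delta_1}\ell)$. For the main term,
\[
\cD'(RY-\gamma z\tilde R)=-\frac1N\Tr\big[(RY-\gamma z\tilde R)\,Y_{\bar z}^*R_{\bar z}\big].
\]
Apply \eqref{eq:2G} with $z_1=z$, $z_2=\bar z$ and $\gamma_1=\gamma_2=\gamma$. Its error integrates to $O_\prec(N^{-\delta+C\delta_1}\ell)$. Here $Q$ is symmetric in $\gamma_1,\gamma_2$, so $\partial_{\gamma_1}\log Q=\frac12\frac d{d\gamma}\log Q$. Moreover
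\[
Q=4(1-\gamma)^2y^2+2(1-\gamma)\mu+\gamma^2=(4y^2+2\mu)\big(1+O(N^{C\delta_1}\mu)\big).
\]
Up to $O_\prec(N^{-c}/|\tau|)$, the quantity to be computed is therefore
\[
-\frac12\int\psi f\log\frac{2y^2+\mu_\hi}{2y^2+\mu_\lo}.
\]
Replacing $\mu_\lo$ by $0$ costs $O(\sqrt{\mu_\lo})$. Replacing $\psi(x+iy)$ by $\psi(x)$ costs $O(N^{C\delta_1}\ell^2)$. Since $\int_{\mathbf R}e^{isy}\log(1+a^2/y^2)\,dy=2\pi(1-e^{-a|s|})/|s|$ for $a>0$, we are left with
\[
-\pi\cos\alpha\;\frac{1-e^{-\ell|s|/\sqrt2}}{|s|}\int_{-1}^1\psi(x)\cos(tx)\,dx .
\]
If $|t|\le|\tau|^{1/2}$, the fraction equals $|s||\tau|^{-2}(1+O(N^{-c}))$ and the integral equals $2\sin t/t+O(N^{-\delta_1})$. This gives $\mathfrak m$. If $|t|>|\tau|^{1/2}$, the fraction is at most $\ell$ and the integral is $O(1/|t|)$. Then both this expression and $\mathfrak m$ are $O(N^{-c}/|\tau|)$.
\end{proof}

\end{document}
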